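\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{prop}{Proposition}

\begin{document}

\title{The steady state of an inefficiently monitored quantum oscillator:\\ a short proof without Riccati theory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider an undamped quantum harmonic oscillator in a Gaussian state, whose position and momentum are monitored with constant positive strengths and efficiencies $\eta_x,\eta_p\in(0,1]$. Sabbagh, Movilla Miangolarra, and Georgiou found its steady-state covariance and the purities that it can attain. We give a short scalar proof of their results. The off-diagonal entry of the Riccati equation says that the rescaled correlation is a weighted mean of two constants. With the weight as the unknown, the other two entries become linear, and existence, uniqueness, the closed form, and the purity follow in a few lines. The squared purity is the harmonic mean of $\eta_x$ and $\eta_p$ with that same weight. A separate elementary argument gives the transient, and convergence, from any positive definite initial covariance. No matrix factorization and no theorem on Riccati equations is used.
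\end{abstract}

\section{INTRODUCTION}

Monitoring a quantum system yields information about its state, and also disturbs it \cite{WM,JS}. For a harmonic oscillator in a Gaussian state, the two effects compete in a Riccati equation for the covariance \cite{GLS}. The equilibrium of this equation determines how pure a state the detectors can sustain.

Karmakar, Lewalle, and Jordan \cite{KLJ} found this equilibrium, and proved convergence to it, for ideal position and momentum detectors. Sabbagh, Movilla Miangolarra, and Georgiou \cite{SMG} allowed arbitrary efficiencies $\eta_x,\eta_p\in(0,1]$. Their main result is a closed form for the steady-state covariance, together with the range of its purity as the measurement strengths vary \cite[Props.~1 and 3]{SMG}. The range is the open interval between $\sqrt{\eta_x}$ and $\sqrt{\eta_p}$, or a single point if the two agree. Their proof quotes existence, uniqueness, and convergence from general theory \cite{BLW,CW}. It then factors the equation by means of a matrix square root, identifies the orthogonal factor as a rotation, and solves for the angle. The purity comes from a further differential equation, and its range from a limit of weak measurements. A sequel with Jordan \cite{SMJG} gives the purity and relaxation rate in the presence of a thermal bath and rotating detectors. It too appeals to general Riccati theory.

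In this letter, all of the steps of \cite{SMG} just listed, apart from convergence, are replaced by one substitution and a monotonicity argument. The idea is to solve the off-diagonal equation first, taking as the unknown the share of the rescaled trace that belongs to position. Convergence, which the algebraic results do not need, is then proved directly.

The rescaling, the constants $\alpha,\beta,\gamma,\delta$, and the completion of squares come from \cite{SMG}. Extracting the determinant from a combination of the scalar equations was done for a single detector by Yamamoto and Hara \cite{YH}. For the transient we borrow the classical device of linearizing a Riccati equation in Pl\"ucker coordinates, known also as the compound matrix method \cite{AB,GMM}. The contribution here is the proof; the stationary formulas are those of \cite{SMG}.

Section \ref{sec:model} sets up the model. Section \ref{sec:cov} solves for the covariance, and Section \ref{sec:reg} draws the consequences for the purity. Propositions \ref{p1}--\ref{p4} correspond to those with the same numbers in \cite{SMG}. The proof of the main result consists of Propositions \ref{p1} and \ref{p3}, and can be read without Section \ref{sec:trans}.

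\section{Background and model}\label{sec:model}

We recall the covariance equation, which is our starting point, and write it in scalar form.

\subsection{The monitored oscillator}

The oscillator has Hamiltonian $\hat P^2/(2m)+m\omega^2\hat X^2/2$, with $m,\omega>0$. Two detectors monitor $\hat X$ and $\hat P$. Throughout, their strengths $k_x,k_p>0$ and efficiencies $\eta_x,\eta_p\in(0,1]$ are constant in time. A Gaussian state stays Gaussian, and its covariance obeys \cite{GLS,SMG}
\begin{equation}\label{eq:RDE}
\dot\Sigma=\Sigma A+A^\top\Sigma-\Sigma BB^\top\Sigma+Q,\qquad
\Sigma=\begin{bmatrix}v^x&c\\ c&v^p\end{bmatrix},
\end{equation}
where
\[
A=\begin{bmatrix}0&-m\omega^2\\ 1/m&0\end{bmatrix},\quad
B=\begin{bmatrix}\sqrt{\eta_xk_x}&0\\0&\sqrt{\eta_pk_p}\end{bmatrix},\quad
Q=\frac{\hbar^2}{4}\begin{bmatrix}k_p&0\\0&k_x\end{bmatrix}.
\]
The purity of a Gaussian state $\rho$ is $p=\operatorname{tr}(\rho^2)=\hbar/(2\sqrt{\det\Sigma})$.

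\subsection{Scalar equations}

Put $g=\hbar^2k_xk_p/4$ and
\[
\alpha=-m\omega^2\sqrt{\frac{\eta_pk_p}{\eta_xk_x}},\quad
\beta=\frac1m\sqrt{\frac{\eta_xk_x}{\eta_pk_p}},\quad
\gamma=\sqrt{g\eta_x+\beta^2},\quad
\delta=\sqrt{g\eta_p+\alpha^2}.
\]
Then $B^{-1}AB=\left[\begin{smallmatrix}0&\alpha\\ \beta&0\end{smallmatrix}\right]$ and $BQB=g\operatorname{diag}(\eta_x,\eta_p)$. In terms of the entries of $B\Sigma B=\left[\begin{smallmatrix}x&z\\ z&y\end{smallmatrix}\right]$, equation \eqref{eq:RDE} therefore reads
\begin{subequations}\label{eq:xyz}
\begin{align}
\dot x&=g\eta_x+2\beta z-x^2-z^2=\gamma^2-x^2-(z-\beta)^2,\label{eq:x}\\
\dot y&=g\eta_p+2\alpha z-y^2-z^2=\delta^2-y^2-(z-\alpha)^2,\label{eq:y}\\
\dot z&=\alpha x+\beta y-(x+y)z.\label{eq:z}
\end{align}
\end{subequations}
The determinant and the purity are related by
\begin{equation}\label{eq:d}
d:=xy-z^2=\eta_x\eta_pk_xk_p\det\Sigma=g\eta_x\eta_p/p^2.
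\end{equation}

\section{Solution of the covariance equation}\label{sec:cov}

We first find the equilibrium of \eqref{eq:RDE} and its purity, and then show that it attracts every positive definite initial condition.

\subsection{The equilibrium}

\begin{prop}\label{p1}
For $k_x,k_p>0$ and $\eta_x,\eta_p\in(0,1]$, equation \eqref{eq:RDE} has exactly one positive definite equilibrium $\Sigma_\infty$. Its entries are
\begin{equation}\label{eq:sol}
\begin{gathered}
v^x_\infty=\frac{\gamma}{\eta_xk_x}\sqrt{1-\Big(\frac{\alpha-\beta}{\gamma+\delta}\Big)^2},\qquad
v^p_\infty=\frac{\delta}{\eta_pk_p}\sqrt{1-\Big(\frac{\alpha-\beta}{\gamma+\delta}\Big)^2},\\
c_\infty=\frac{\alpha\gamma+\beta\delta}{(\gamma+\delta)\sqrt{\eta_x\eta_pk_xk_p}},
\end{gathered}
\end{equation}
and its purity satisfies
\begin{equation}\label{eq:mean}
\frac1{p_\infty^2}=\frac{w}{\eta_x}+\frac{1-w}{\eta_p},\qquad w=\frac{\gamma}{\gamma+\delta}.
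\end{equation}
\end{prop}

\begin{proof}
Any pair $x,y>0$ can be written uniquely as $x=w\lambda$, $y=(1-w)\lambda$, with unknowns $\lambda>0$ and $w\in(0,1)$. The condition $\dot z=0$ becomes
\[
z=w\alpha+(1-w)\beta .
\]
Thus $z-\beta=w(\alpha-\beta)$ and $z-\alpha=(1-w)(\beta-\alpha)$. With $\ell=\sqrt{\lambda^2+(\alpha-\beta)^2}$, the conditions $\dot x=\dot y=0$ become
\[
w\ell=\gamma,\qquad (1-w)\ell=\delta .
\]
These hold if and only if $\ell=\gamma+\delta$ and $w=\gamma/(\gamma+\delta)$. Since $\gamma>|\beta|$ and $\delta>|\alpha|$, exactly one $\lambda>0$ gives this $\ell$, namely $\lambda=\sqrt{(\gamma+\delta)^2-(\alpha-\beta)^2}$. So there is exactly one equilibrium with $x,y>0$, and it is \eqref{eq:sol}.

Finally, $(1-w)x^2+wy^2=xy$ and $(1-w)\beta+w\alpha=z$, so that
\[
0=(1-w)\dot x+w\dot y=g\big((1-w)\eta_x+w\eta_p\big)-(xy-z^2).
\]
Hence $d>0$ and the equilibrium is positive definite. By \eqref{eq:d}, the same identity is \eqref{eq:mean}.
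\end{proof}

From now on, $w$ and $\lambda$ denote the values just found.

\subsection{The transient}\label{sec:trans}

Once the determinant is added as a variable, \eqref{eq:xyz} is a linear system up to a common scale factor, and this system splits into two scalar equations. Their rates are given by
\[
\lambda_\pm^2=(\gamma\pm\delta)^2-(\alpha-\beta)^2,\qquad \lambda_+=\lambda .
\]
Here $\lambda_-$ may be imaginary, and $\sinh(\lambda_-t)/\lambda_-$ means $t$ if $\lambda_-=0$. A subscript $0$ denotes an initial value.

\begin{prop}\label{p2}
For every $\Sigma_0>0$, the solution of \eqref{eq:RDE} exists and is positive definite for all $t\ge0$, and $\Sigma_t\to\Sigma_\infty$. Explicitly, let
\[
u_\pm=\Big(\frac{x_0}{\gamma}\pm\frac{y_0}{\delta}\Big)\cosh\lambda_\pm t
+\Big(\frac{g\eta_x+2\beta z_0+d_0}{\gamma}\pm\frac{g\eta_p+2\alpha z_0+d_0}{\delta}\Big)\frac{\sinh\lambda_\pm t}{\lambda_\pm}.
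\]
Then $(x,y,z)=(X,Y,Z)/\phi$, where $X=\gamma(u_++u_-)/2$, $Y=\delta(u_+-u_-)/2$, and
\[
\phi=1+\int_0^t(X+Y)\,d\tau,\qquad Z=z_0+\int_0^t(\alpha X+\beta Y)\,d\tau .
\]
\end{prop}

\begin{proof}
We have $x^2+z^2=(x+y)x-d$ and $y^2+z^2=(x+y)y-d$. Inserting these in \eqref{eq:xyz} gives
\[
\dot d=y\dot x+x\dot y-2z\dot z=g(\eta_px+\eta_xy)-(x+y)d .
\]
So the only nonlinear term in the equation for each of $x,y,z,d$ is $-(x+y)$ times that variable. On the maximal interval of existence, define $\phi=\exp\int_0^t(x+y)\,d\tau$ and $(X,Y,Z,D)=\phi\cdot(x,y,z,d)$. Then
\begin{equation}\label{eq:lin}
\begin{gathered}
\dot X=g\eta_x\phi+2\beta Z+D,\qquad \dot Y=g\eta_p\phi+2\alpha Z+D,\\
\dot\phi=X+Y,\qquad \dot Z=\alpha X+\beta Y,\qquad \dot D=g(\eta_pX+\eta_xY).
\end{gathered}
\end{equation}
While $X,Y>0$, both $\phi$ and $D$ increase, and so
\begin{equation}\label{eq:pos}
XY\ge XY-Z^2=\phi D\ge d_0>0 .
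\end{equation}
Therefore neither $X$ nor $Y$ can reach zero, $\Sigma_t>0$, and $\phi\geq1$. Since \eqref{eq:lin} is linear, $\Sigma_t$ cannot blow up in finite time.

Differentiating the first line of \eqref{eq:lin}, with $\kappa=g(\eta_x+\eta_p)+2\alpha\beta$, gives
\[
\ddot X=\kappa X+2\gamma^2Y,\qquad \ddot Y=2\delta^2X+\kappa Y .
\]
Thus $u_\pm:=X/\gamma\pm Y/\delta$ satisfy $\ddot u_\pm=(\kappa\pm2\gamma\delta)u_\pm=\lambda_\pm^2u_\pm$, and the stated formulas follow.

By \eqref{eq:pos}, $u_+\ge2\sqrt{d_0/(\gamma\delta)}$ at all times, so the coefficient $C$ of $e^{\lambda t}$ in $u_+$ is positive. Also $e^{-\lambda t}u_-\to0$, because $\lambda_-^2<\lambda^2$. Integrating to obtain $\phi$ and $Z$, we find
\[
e^{-\lambda t}(X,Y,Z,\phi)\to\frac{C}{2\lambda}\big(\lambda\gamma,\ \lambda\delta,\ \alpha\gamma+\beta\delta,\ \gamma+\delta\big).
\]
Division by the last entry shows that $(x,y,z)$ tends to the equilibrium of Proposition \ref{p1}.
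\end{proof}

In \cite[Prop.~2]{SMG} the transient is written in another form, for $\Sigma_0>\Sigma_\infty$. With $\Gamma=A-BB^\top\Sigma_\infty$, it is
\[
\Sigma_t-\Sigma_\infty=e^{\Gamma^\top t}\Big((\Sigma_0-\Sigma_\infty)^{-1}+\int_0^te^{\Gamma\tau}BB^\top e^{\Gamma^\top\tau}d\tau\Big)^{-1}e^{\Gamma t}.
\]
To verify this, note that the matrix in parentheses is positive definite, and that both sides solve $\dot\Delta=\Gamma^\top\Delta+\Delta\Gamma-\Delta BB^\top\Delta$ with the same initial value. This argument is standard, and we claim no simplification of it. A version without the ordering assumption appears in \cite[Eq.~(45)]{SMJG}.

The stability of $\Gamma$, quoted in \cite{SMG} from general theory, can also be read off. At the equilibrium, $B^{-1}\Gamma B=\left[\begin{smallmatrix}-x&\alpha-z\\ \beta-z&-y\end{smallmatrix}\right]$ has trace $-\lambda<0$ and determinant $w(1-w)\ell^2=\gamma\delta>0$.

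\section{Regulation of the purity}\label{sec:reg}

By \eqref{eq:mean}, the measurement strengths act on the steady-state purity only through the weight $w$. We describe them by their product $q=k_xk_p$ and their ratio $s=k_x/k_p$.

\subsection{The attainable values}

\begin{prop}\label{p3}
Let $\eta_x,\eta_p\in(0,1]$.
\begin{itemize}
\item[i)] If $\eta_x=\eta_p=\eta$, then $p_\infty=\sqrt\eta$ for all $k_x,k_p>0$.
\item[ii)] If $\eta_x>\eta_p$, then for each fixed $q>0$ the map $s\mapsto p_\infty$ is an increasing bijection from $(0,\infty)$ onto $(\sqrt{\eta_p},\sqrt{\eta_x})$. If $\eta_x<\eta_p$, it is a decreasing bijection onto $(\sqrt{\eta_x},\sqrt{\eta_p})$.
\end{itemize}
The pair $(q,s)$ yields a prescribed purity $p>0$ if and only if
\begin{equation}\label{eq:design}
\Big(1-\frac{p^2}{\eta_x}\Big)\gamma+\Big(1-\frac{p^2}{\eta_p}\Big)\delta=0 .
\end{equation}
\end{prop}

\begin{proof}
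For fixed $q$, the ratio
\[
\Big(\frac{w}{1-w}\Big)^2=\frac{\gamma^2}{\delta^2}
=\frac{\hbar^2q\eta_x/4+\eta_xs/(m^2\eta_p)}{\hbar^2q\eta_p/4+m^2\omega^4\eta_p/(\eta_xs)}
\]
increases strictly and continuously from $0$ to $\infty$ with $s$. So $s\mapsto w$ is an increasing bijection onto $(0,1)$, and i) and ii) follow from \eqref{eq:mean}. Clearing denominators in \eqref{eq:mean} gives \eqref{eq:design}.
\end{proof}

In particular, $p_\infty=1$ only when both detectors are ideal. Part ii) is slightly sharper than \cite[Prop.~3]{SMG}: each value in the interval is reached at every $q$, and by exactly one $s$.

\subsection{The sign of the correlation}

The last proposition locates the zero-correlation point of \cite{SMG}, and says which sign of the correlation improves the purity.

\begin{prop}\label{p4}
Let $\eta_x,\eta_p\in(0,1]$, $k_x,k_p>0$, and $s_*=m^2\omega^2\sqrt{\eta_p/\eta_x}$. Then $c_\infty$ has the sign of $s-s_*$, and vanishes if and only if $s=s_*$. At that ratio,
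\[
\Sigma_\infty=\frac{\hbar}{2(\eta_x\eta_p)^{1/4}}\begin{bmatrix}(m\omega)^{-1}&0\\0&m\omega\end{bmatrix},\qquad p_\infty=(\eta_x\eta_p)^{1/4}.
\]
In general, $p_\infty>(\eta_x\eta_p)^{1/4}$ if and only if $(\eta_x-\eta_p)c_\infty>0$.
\end{prop}

\begin{proof}
Since $\alpha<0<\beta$, the sign of $\alpha\gamma+\beta\delta$ is that of
\[
\beta^2\delta^2-\alpha^2\gamma^2=g(\beta^2\eta_p-\alpha^2\eta_x)=\frac{g\eta_x}{m^2s}(s^2-s_*^2).
\]
When $z=0$, the equilibrium conditions from \eqref{eq:x} and \eqref{eq:y} give $x=\sqrt{g\eta_x}$ and $y=\sqrt{g\eta_p}$. At $s=s_*$ these are the stated values. The last claim follows from Proposition \ref{p3}, by comparing $s$ with $s_*$ at fixed $q$.
\end{proof}

\section{CONCLUSIONS}

For the undamped oscillator under constant monitoring of position and momentum, the weight $w=\gamma/(\gamma+\delta)$ organizes the whole steady state. It divides the rescaled trace between the two variances, it averages $\alpha$ and $\beta$ to give the rescaled correlation, and it averages $1/\eta_x$ and $1/\eta_p$ to give $1/p_\infty^2$. The argument uses the fact that $A$ has zero diagonal, and we have not treated the damped oscillator of \cite{SMJG}. It would be interesting to find an equally short derivation in that setting.

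\end{document}
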